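# Online Instrumental Variable Regression with an Adversarial First Stage: Regrets for Ellipsoids and Paraboloids

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for online Instrumental Variable (IV) regression assume that the IVs act on the covariates through a fixed first-stage matrix. We let an adaptive adversary choose this matrix and the confounders anew at every step, subject to relevance at that step. We determine the order of the minimax identification regret for every IV distribution with eight moments. It is $\Theta(T)$ if the support of the IVs lies on an ellipsoid, and $\Theta(\log T)$ if it lies on no convex quadric. In the remaining case the support lies on a paraboloid, and the regret is $\Theta(T^\alpha)$ for a rational $\alpha\in[2/3,1)$. Every such $\alpha$ occurs. A single algorithm, O1SLS, attains all these rates by running least squares with signed weights, without estimating a first stage. For $d_z$ Gaussian IVs and $d_x$ covariates, the minimax regret is $\Theta\big(d_xd_z\log(1+T/(d_xd_z))\big)$, and O1SLS takes $O(d_x+d_z)$ time per step.

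## 1 Introduction

**Example 1.1 (Unstable pass-through).** *A platform wants to learn the effect $\beta$ of a shop's price $x_t$ on its sales, $y_t=\beta x_t+\eta_t$. Local demand affects both, so the platform perturbs the shop's daily fee by a random amount $z_t$. The price responds as $x_t=\theta_tz_t+\epsilon_t$. On some days the shop passes a higher fee on to its customers, and $\theta_t=1$. On others it cuts the price to recover the fee through volume, and $\theta_t=-1$. The platform does not observe $\theta_t$.*

Here the fee is randomised and moves the price every day. Yet Two-Stage Least Squares (2SLS) fails. If the $\theta_t$ are independent fair signs, its error $\sum z_t\eta_t/\sum z_tx_t$ is a ratio of two centred sums of the same order.

Della Vecchia and Basu (2023) introduced the *identification regret* to measure how well an online learner recovers $\beta$. They give an $O(d_xd_z\log^2T)$ bound for O2SLS, an online form of 2SLS. Their IV assumptions ask for exogeneity and for relevance at every step. Their analysis uses a fixed first stage and a lower bound on the *time-averaged* covariance of IVs and covariates. Example 1.1 separates these two notions of relevance.

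**Example 1.1 (Continued).** *With two fee levels, no algorithm succeeds. Let $z_t,\theta_t,\epsilon_t$ be independent fair signs, $\beta=\pm1$ and $\eta_t=-2\beta\epsilon_t$. Then $y_t=\beta(\theta_tz_t-\epsilon_t)$. Exchanging $\theta_tz_t$ and $\epsilon_t$ shows that both signs of $\beta$ give the same law of the data.*

*Now let $z_t$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Give a day the weight $w=1$ if $z_t\ne0$, and $w=-1$ otherwise. Whatever $(\theta_t,\epsilon_t,\eta_t)$ is, averaging over $z_t$ gives*
$$\mathbb E\big[w\,(y_t-bx_t)^2\big]=\tfrac12\theta_t^2(b-\beta)^2 .$$
*The confounders cancel, and the sign of $\theta_t$ is irrelevant.*

The IV distribution thus matters through more than its covariance. This raises two questions:

1. *Which IV distributions allow $\beta$ to be learned when the first stage changes arbitrarily, and with what identification regret?*
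2. *Does one online algorithm attain this regret for all of them?*

**Our contributions.**

1. *An optimal algorithm without a first stage.* In Section 3, we associate an information function $\mathcal I$ with the IV distribution. It is the value of a semidefinite programme, whose solution gives both the weights of O1SLS and a hard environment. The minimax squared error after $t$ steps has order $1/\mathcal I(t/d_x)$.

2. *A classification of regrets.* In Section 4, we prove the three regimes stated in the abstract. No rate lies strictly between $\log T$ and $T^{2/3}$. A first stage that is a polynomial of degree $D\ge2$ in a continuous scalar IV gives $T^{(2D-2)/(2D-1)}$.

3. *The dependence on dimension.* For symmetric IV distributions, we determine the regret in terms of $d_x$, $T$ and one variance parameter. Distributions with the same covariance can give $T$, $d_xd_z^2\log T$, $d_xd_z\log T$ or $d_x\log T$.

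**Related work: Online IV regression.** Venkatraman et al. (2016) analyse online IV regression asymptotically, and Della Vecchia and Basu (2023) give regret bounds. Chen et al. (2024) obtain squared error $O(\log t/t)$ without estimating the first stage, using two conditionally independent covariates for each IV. With one covariate per IV, they estimate the first stage and obtain $O(t^{-1+\iota})$ for any $\iota>0$. These guarantees need a nondegenerate mean first stage. When the support lies on no convex quadric, O1SLS obtains $O(1/t)$ from single samples, even if the mean first stage is zero.

**Related work: Identification from higher moments.** Identification through heteroskedasticity is developed by Rigobon (2003) and Lewbel (2012), and our gradient is a moment of their kind. Poirier (2017) and Saengkyongam et al. (2022) exploit full independence of IVs and noise. The latter prove identification in a Gaussian example with a mean-zero random first-stage coefficient. Hoderlein et al. (2017) study triangular models with random coefficients. Hermann and Holzmann (2021) identify the covariance of random regression coefficients when the support lies on no quadric, and show that binary regressors obstruct this. Thus, the use of second moments and the role of a third support point are known. To our knowledge, the ellipsoid criterion and the minimax rates below are new, even for i.i.d. data.

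**Related work: Techniques.** We use the stochastic gradient recursion of Nemirovski et al. (2009), Assouad's method (Tsybakov, 2009), and the van Trees inequality. Obtaining an estimator and a hard instance from one convex programme follows Donoho and Liu (1991). Our sum-of-squares identity is an instance of Reznick's (1989) construction. Fractional exponents also appear in error bounds for semidefinite systems (Sturm, 2000).

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $\Pi$ is the projection onto the unit ball. A *quadratic* is a polynomial of degree at most two. For a function $p$ of the IVs, $\mathbb E_\mu p$, $\operatorname{Var}p$ and $\|p\|_{L^s}$ refer to the IV distribution $\mu$. We write $\asymp$ for equality up to positive constant factors.

## 2 Background: IV regression with an adversarial first stage

Let $\mu$ be a distribution on $\mathbb R^{d_z}$ with support $S$, finite eighth moments and nonsingular covariance. An affine change of the IVs can be absorbed into the first stage, so we take $\mu$ to have mean zero and identity covariance. Let $K\ge1$ be the smallest constant such that
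$$\|p\|_{L^4}\le K\|p\|_{L^2}\quad\text{for every quadratic }p.$$
It is finite because the quadratics form a finite-dimensional space.

The parameter $\beta\in\mathbb R^{d_x}$ is fixed and unknown, with $\|\beta\|\le1$. Step $t$ proceeds as follows.

1. Nature draws $(\Theta_t,\epsilon_t,\eta_t)\in\mathbb R^{d_z\times d_x}\times\mathbb R^{d_x}\times\mathbb R$ from a law that may depend on $\beta$ and on the whole past.
2. An IV $z_t\sim\mu$ is drawn, and
$$x_t=\Theta_t^\top z_t+\epsilon_t,\qquad y_t=\beta^\top x_t+\eta_t .$$
3. The learner sees $(z_t,x_t)$, predicts $\hat y_t$, and then sees $y_t$.

We write $\mathbb E_{t-1}$ for expectation given the past. Fix $0<r\le1$ and $L\ge4$.

**Assumption 2.1.** At every step $t$, and for every unit vector $a\in\mathbb R^{d_x}$:

1. **Exogeneity.** $z_t$ is independent of the past and $(\Theta_t,\epsilon_t,\eta_t)$ jointly.
2. **Relevance.** $\mathbb E_{t-1}\|\Theta_ta\|^2\ge r^2$.
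3. **Moments.** $\mathbb E_{t-1}\big(\|\Theta_ta\|^2+(\epsilon_t^\top a)^2\big)^2\le L^4$ and $\mathbb E_{t-1}\eta_t^4\le L^4$.

The noises need not be centred, and they may depend arbitrarily on each other and on $\Theta_t$. Relevance holds, for instance, if each $\Theta_t$ has full column rank with singular values at least $r$. For random $\Theta_t$ it can also hold when $d_z<d_x$.

The identification regret and its minimax value are
$$\widetilde R_T\triangleq\sum_{t=1}^T(\hat y_t-\beta^\top x_t)^2,\qquad \mathcal R_T(\mu)\triangleq\inf_{\text{learner}}\ \sup_{\beta,\ \text{Nature}}\ \mathbb E\,\widetilde R_T .$$
The infimum includes randomised and improper learners that know $\mu$, $r$, $L$ and $T$.

## 3 O1SLS: Online one-stage least squares

### 3.1 The information function and the signed weights

Let $\mathcal Q$ be the cone of finite sums $q=\sum_i\ell_i^2$ of squares of affine functions on $\mathbb R^{d_z}$. Equivalently, $q(z)=\|Bz+v\|^2$, where $B$ may be taken to have $d_z+1$ rows. The *curvature* of $q$ is the linear functional
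$$\operatorname{curv}q\triangleq\mathbb E_\mu q-q(\mathbb E_\mu z)=\sum_i\operatorname{Var}\ell_i=\|B\|_F^2 .$$
For real $n\ge0$, the *information function* is
$$\mathcal I(n)\triangleq\min\big\{\mathbb E_\mu q+n\operatorname{Var}q:\ q\in\mathcal Q,\ \operatorname{curv}q=1\big\}.\tag{1}$$
This is a semidefinite programme in the Gram matrix of $q$, and it uses only the moments of $\mu$ up to order four. The minimum is attained because $\mathbb E_\mu q=1+\|v\|^2$ on the feasible set.

To interpret (1), take a wrong parameter $b$. The conditional second moment of $y_t-b^\top x_t$, as a function of $z_t$, is an element of $\mathcal Q$ with positive curvature. For the true parameter it is constant. Programme (1) asks how nearly constant a curved element of $\mathcal Q$ can be, given a limit on its size.

**Lemma 3.1 (Signed weights).** *Let $q_n$ solve (1), and let*
$$w_n\triangleq\frac{2n\,(q_n-\mathbb E_\mu q_n)}{\mathcal I(n)} .$$
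*Then $\mathbb E_\mu w_n=0$ and $\mathbb E_\mu w_n^2\le4n/\mathcal I(n)$. Moreover, every affine function $\ell$ satisfies*
$$\mathbb E_\mu[w_n\ell^2]\ \ge\ \underbrace{\operatorname{Var}\ell}_{\text{Signal}}-\underbrace{\mathbb E_\mu\ell^2/\mathcal I(n)}_{\text{Bias}} .$$

O1SLS is projected gradient descent on the squared loss with these weights.

> **Algorithm 1: O1SLS**
>
> **Input:** $\mu$ and $r$. Set $\beta_0=0$.
>
> For $t=1,2,\dots$:
> 1. Observe $(z_t,x_t)$, predict $\hat y_t=\beta_{t-1}^\top x_t$, and observe $y_t$.
> 2. Set $g_t=w_{t/d_x}(z_t)\,(\hat y_t-y_t)\,x_t$.
> 3. Update $\beta_t=\Pi\big(\beta_{t-1}-g_t/(r^2t)\big)$.

### 3.2 Theoretical analysis

**Theorem 3.2 (Identification regret of O1SLS).** *Let $C_0\triangleq40K^8L^4/r^4$. Under Assumption 2.1, for all $t\ge0$ and $T\ge1$,*
$$\mathbb E\|\beta_t-\beta\|^2\le\frac{C_0}{\mathcal I(t/d_x)},\qquad \mathbb E\,\widetilde R_T\le C_0L^2\sum_{t=0}^{T-1}\frac1{\mathcal I(t/d_x)} .$$

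For the lower bounds, define
$$\rho^2\triangleq\min_{\|B\|_F=1}\operatorname{Var}\|Bz\|^2,\qquad N\triangleq d_x/\rho^2 .$$
When $\rho=0$, we read $N\log(1+T/N)$ as $T$.

**Theorem 3.3 (Lower bounds).** *Every estimator of $\beta$ based on $T$ steps has worst-case mean squared error at least $1/(8\mathcal I(T/d_x))$. Furthermore,*
$$\mathcal R_T(\mu)\ge\max\left\{\frac{T}{4\,\mathcal I(T/d_x)},\ \frac N5\log\Big(1+\frac TN\Big)\right\}.$$
*These bounds hold even if the triples $(\Theta_t,\epsilon_t,\eta_t)$ are i.i.d., centred and Gaussian.*

The platform in Example 1.1 knows $\mu$ because it designs the IVs. The rates in $T$ and $d_x$ do not require this knowledge.

**Theorem 3.4 (Unknown IV distribution).** *A version of O1SLS that is given only $r$ satisfies*
$$\mathbb E\,\widetilde R_T\le Cd_z^4\sum_{t=0}^{T-1}\frac1{\mathcal I(t/d_x)},$$
*where $C$ depends only on $K$, $L$ and $r$.*

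The proofs are in Appendices B and C.

**Discussion.**

1. *Adaptive vs. i.i.d. first stages.* The two bounds on the estimation error match for every $\mu$, $t$, $d_x$ and $d_z$, up to a factor depending on $K$, $L$ and $r$. An adaptive adversary is therefore no harder, in order, than i.i.d. Gaussian coefficients.

2. *O1SLS vs. O2SLS.* O1SLS allows a changing first stage and noises with only four moments. Unlike O2SLS, it uses $r$ and a bound on $\|\beta\|$, and its guarantee is in expectation. When the first stage is fixed, 2SLS can be much better, as it is for binary IVs.

## 4 Regrets and the geometry of the IVs

A *convex quadric* is the zero set of a convex polynomial of degree exactly two. It is an *ellipsoid* if it has the form $\{z:\|Bz+v\|^2=c\}$ with $B\neq0$. This includes elliptic cylinders and pairs of parallel hyperplanes. The other convex quadrics are paraboloids and cylinders over them, all of which we call *paraboloids*.

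**Theorem 4.1 (Three regimes).** *The following hold for all $T,d_x\ge1$, with constants depending only on $\mu$, $L$ and $r$.*

1. *If $S$ lies on no convex quadric, then $\mathcal R_T(\mu)\asymp d_x\log(1+T/d_x)$.*
2. *If $S$ lies on a paraboloid but on no ellipsoid, then there is a rational $\nu=\nu(\mu)\in(0,1/3]$ with*
$$\mathcal R_T(\mu)\asymp T\,(1+T/d_x)^{-\nu}.$$
3. *If $S$ lies on an ellipsoid, then $\mathcal R_T(\mu)\asymp T$.*

*O1SLS attains each rate.*

The middle regime arises when a nonlinear first stage is modelled by powers of one IV.

**Theorem 4.2 (Polynomial first stages).** *Let $1\le k\le D$ be integers. Let $u$ be a real random variable with $\mathbb Eu^{8D}<\infty$ and at least $2D+1$ support points. Let $z$ be the standardised version of $(u^k,u^{k+1},\dots,u^D)$. If $D<2k$, the first regime holds. If $D\ge2k$, the second regime holds with*
$$\nu=\frac{k}{2D-k}.$$
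*In particular, every rational $\nu\in(0,1/3]$ occurs.*

**Example 1.1 (Continued).** *Suppose the fee is uniform on an interval, and each day's price is a polynomial in the fee. For degrees $1,2,3,4$, the minimax regret has order $\log T$, $T^{2/3}$, $T^{4/5}$ and $T^{6/7}$, respectively. In each case the platform is estimating a single number.*

For symmetric distributions, we can also track the dependence on the IVs.

**Theorem 4.3 (Dependence on dimension).** *If all third moments of $\mu$ vanish, then $\mathcal I(n)=1+\rho^2n$ and*
$$\mathcal R_T(\mu)\asymp N\log(1+T/N),$$
*with constants depending only on $K$, $L$ and $r$. For the distributions below, $K$ is bounded by an absolute constant.*

| Distribution of $z$ | $\rho^2$ | Order of $\mathcal R_T(\mu)$ |
|---|---|---|
| Uniform on $\{\pm1\}^{d_z}$ | $0$ | $T$ |
| Uniform on a ball | $\frac4{d_z(d_z+4)}$ | $d_xd_z^2\log\big(1+\frac T{d_xd_z^2}\big)$ |
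| Gaussian | $2/d_z$ | $d_xd_z\log\big(1+\frac T{d_xd_z}\big)$ |
| $0$ with probability $\frac12$, otherwise uniform on $\{\pm\sqrt2\}^{d_z}$ | $1$ | $d_x\log\big(1+\frac T{d_x}\big)$ |

The proofs are in Appendix D.

**Discussion.**

1. *Designing IVs.* The first regime holds whenever a point of $S$ is interior to the convex hull of $S$. Indeed, a convex polynomial vanishing on $S$ then attains its maximum over the hull at an interior point, so it is constant. In the table, switching a two-level design off half the time turns linear regret into logarithmic regret with no dependence on $d_z$.

2. *Computation.* For Gaussian IVs, $q_n=\|z\|^2/d_z$, and the update is
$$\beta_t=\Pi\Big(\beta_{t-1}+\frac{2(\|z_t\|^2-d_z)}{r^2(d_xd_z+2t)}\,(y_t-\hat y_t)\,x_t\Big).$$
It takes $O(d_x+d_z)$ time and memory, whereas O2SLS is quadratic in both.

## 5 Conclusion and future works

When the first stage may change at every step, the support of the IVs determines the growth of the identification regret. The possible rates are exactly $\log T$ and $T^\alpha$ for rational $\alpha\in[2/3,1]$, and least squares with signed weights attains all of them.

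Our hard instances have Gaussian $\Theta_t$, which are relevant in mean square. It remains open how the rates change if every realised $\Theta_t$ must have singular values at least $r$. Other questions are the optimal dependence on $d_z$ for unknown $\mu$, high-probability bounds, and bandit feedback, where the learner's actions change the IV distribution.

## Appendix A Useful results

**Lemma A.1 (Properties of $\mathcal I$).** *The constraint in (1) may be relaxed to $\operatorname{curv}q\ge1$. Both $\mathcal I(n)$ and $n/\mathcal I(n)$ are nondecreasing, and $1\le\mathcal I(n)\le1+\rho^2n$. Moreover, $\rho^2\le K^4$.*

*Proof.* Scaling $q$ down decreases the objective. For each $q$, the objective is nondecreasing in $n$, and its ratio to $n$ is nonincreasing. Both properties pass to the minimum. The bounds on $\mathcal I$ follow from $\mathbb E_\mu q=1+\|v\|^2$ and the choice $v=0$. Taking $\|Bz\|^2$ to be the square of one coordinate gives $\rho^2\le K^4$. ∎

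**Lemma A.2 (Recursion).** *Let $\alpha_t,\kappa_t\ge0$, with $t\kappa_t$ nondecreasing. If $\alpha_t\le(1-2/t)\alpha_{t-1}+\kappa_t/t$ for all $t\ge1$, then $\alpha_t\le\kappa_t$ for all $t\ge1$.*

*Proof.* The case $t=1$ is immediate. For $t\ge2$, induction and $\kappa_{t-1}\le\frac t{t-1}\kappa_t$ give $\alpha_t\le\big(\frac{t-2}{t-1}+\frac1t\big)\kappa_t\le\kappa_t$. ∎

We also use three published results.

**Theorem A.3 (van Trees inequality; Gill and Levit, 1995).** *Let $\beta$ have a continuously differentiable density $p_0$ on a cube in $\mathbb R^d$, vanishing on the boundary. Consider $t$ i.i.d. observations from a smooth family with bounded Fisher information matrix $J(\beta)$. Every estimator satisfies*
$$\mathbb E\|\hat\beta-\beta\|^2\ge\frac{d^2}{t\,\mathbb E\operatorname{Tr}J(\beta)+\int\|\nabla p_0\|^2/p_0}.$$

**Theorem A.4 (Semialgebraic growth; Hörmander, 1983, Appendix A.2).** *Let $F(n)=\inf_{s\in E}P(n,s)$, where $P$ is a real polynomial and $E$ is a semialgebraic set. If $0<F(n)<\infty$ for large $n$, then $F(n)/n^\nu$ converges to a positive constant for some rational $\nu$.*

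**Theorem A.5 (Moment comparison).** *We have $K\le3$ for the Gaussian distribution and for the uniform distribution on the discrete cube (O'Donnell, 2014, Chapters 9 and 11). For uniform distributions on convex bodies, $K$ is at most an absolute constant (Bourgain, 1991).*

## Appendix B Regret analysis of O1SLS

### B.1 The signed weights: Proof of Lemma 3.1

The weight is centred by definition. The bound on $\mathbb E_\mu w_n^2$ follows from $n\operatorname{Var}q_n\le\mathcal I(n)$.

The last claim is trivial for constant $\ell$. Otherwise, by homogeneity, assume $\operatorname{Var}\ell=1$. Then $q_n+s(\ell^2-q_n)$ is feasible for $s\in[0,1]$. The derivative of the objective at $s=0$ is therefore nonnegative, that is,
$$\mathbb E_\mu\ell^2+2n\operatorname{Cov}(q_n,\ell^2)\ge\mathbb E_\mu q_n+2n\operatorname{Var}q_n\ge\mathcal I(n).$$
Divide by $\mathcal I(n)$. ∎

### B.2 Upper bounding the regret: Proof of Theorem 3.2

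**Step 1: Completing the square.** Fix $t$ and let $\Delta=\beta_{t-1}-\beta$, so $\|\Delta\|\le2$. Given the past and Nature's triple, define the affine functions
$$X(z)=\Theta_t^\top z+\epsilon_t,\qquad m=\Delta^\top X,\qquad e=m-\eta_t,\qquad \ell=m-\eta_t/2 .$$
With weight $w$, the gradient is $g_t=w(z_t)e(z_t)X(z_t)$, and
$$me=\ell^2-\eta_t^2/4.\tag{2}$$
Since $\mu$ is standardised, $\|a^\top X\|_{L^2}^2=\|\Theta_ta\|^2+(\epsilon_t^\top a)^2$. Assumption 2.1 and Minkowski's inequality give
$$\begin{gathered}\mathbb E_{t-1}\|X_j\|_{L^2}^4\le L^4,\qquad \mathbb E_{t-1}\|m\|_{L^2}^4\le L^4\|\Delta\|^4,\qquad \mathbb E_{t-1}\|e\|_{L^2}^4\le(3L)^4,\\ \mathbb E_{t-1}\|\ell\|_{L^2}^2\le9L^2,\qquad \mathbb E_{t-1}\operatorname{Var}\ell\ge r^2\|\Delta\|^2 .\end{gathered}\tag{3}$$

**Step 2: Drift.** Write $\mathcal I_t=\mathcal I(t/d_x)$ and $w=w_{t/d_x}$. By exogeneity, (2) and $\mathbb E_\mu w=0$, we have $\mathbb E_{t-1}[\Delta^\top g_t]=\mathbb E_{t-1}\mathbb E_\mu[w\ell^2]$. Lemma 3.1 and (3) then give
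$$\mathbb E_{t-1}[\Delta^\top g_t]\ge r^2\|\Delta\|^2-9L^2/\mathcal I_t .$$

**Step 3: Second moment.** For any quadratic $w$, two applications of Cauchy–Schwarz and the definition of $K$ give
$$\|weX_j\|_{L^2}\le K^2\|w\|_{L^2}\|eX_j\|_{L^2}\le K^4\|w\|_{L^2}\|e\|_{L^2}\|X_j\|_{L^2}.$$
If $w$ is determined by the past, squaring, summing over $j$ and using (3) yields
$$\mathbb E_{t-1}\|g_t\|^2\le9K^8L^4d_x\|w\|_{L^2}^2.\tag{4}$$
For $w=w_{t/d_x}$, this is at most $36K^8L^4t/\mathcal I_t$.

**Step 4: Summation.** Let $\alpha_t=\mathbb E\|\beta_t-\beta\|^2$. Projection does not increase the distance to $\beta$, so
$$\alpha_t\le\Big(1-\frac2t\Big)\alpha_{t-1}+\frac1{t\,\mathcal I_t}\Big(\frac{18L^2}{r^2}+\frac{36K^8L^4}{r^4}\Big).$$
The last bracket is at most $C_0$, because $L/r\ge4$. Lemmas A.1 and A.2 give $\alpha_t\le C_0/\mathcal I_t$ for $t\ge1$, and the case $t=0$ is trivial. By (3), the expected regret at step $t$ is at most $L^2\alpha_{t-1}$. ∎

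### B.3 Unknown IV distribution: Proof of Theorem 3.4

The definitions of $\operatorname{curv}$, $\mathcal I$ and $w_n$ are affine invariant. Lemma 3.1 therefore applies to any empirical distribution with nonsingular covariance. Below, $C$ depends only on $K,L,r$ and may change between lines.

**Step 1: The algorithm.** Split time into consecutive blocks of length $2\tau$, for $\tau=1,2,4,\dots$. Within a block, let $\hat\mu$ be the empirical distribution of the first $\tau$ IVs. Let $\hat w$ be its weight at $n=\tau/d_x$, with $\hat w=0$ if its covariance is singular.

On the second half of the block, run the O1SLS update on an auxiliary iterate started at zero, with weight $\hat w$ and step sizes $4/(r^2s)$, $s=1,\dots,\tau$. The final iterate is used for all predictions in the next block. In the first block, predict zero.

**Step 2: Comparing $\hat\mu$ and $\mu$.** Let $\phi=(\phi_1,\dots,\phi_M)$ be an orthonormal basis of the quadratics in $L^2(\mu)$, so $M\le3d_z^2$. Put $\varepsilon=\|\mathbb E_{\hat\mu}\phi\phi^\top-I\|_F$. Then $\mathbb E\varepsilon^2\le K^4M^2/\tau$. Almost surely, all quadratics $p,p'$ satisfy
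$$|\mathbb E_{\hat\mu}pp'-\mathbb E_\mu pp'|\le\varepsilon\|p\|_{L^2}\|p'\|_{L^2}.\tag{5}$$

Suppose $\varepsilon\le1/2$. Then the second moment of each quadratic under $\hat\mu$ is between $1/2$ and $3/2$ times its value under $\mu$. The same holds for variances, by minimising over additive constants. By summation, it also holds for the means and curvatures of elements of $\mathcal Q$.

Let $\hat q$ and $\hat{\mathcal I}$ be the solution and value of (1) for $\hat\mu$, and write $\mathcal I=\mathcal I(n)$. Since $\frac32\hat q$ has curvature at least one under $\mu$,
$$\mathcal I\le\tfrac32\mathbb E_\mu\hat q+\tfrac94n\operatorname{Var}\hat q\le\tfrac92\hat{\mathcal I},\qquad \|\hat w\|_{L^2}^2\le8n/\hat{\mathcal I}\le36n/\mathcal I .$$

**Step 3: Drift and second moment.** Continue to assume $\varepsilon\le1/2$. Apply (5) to $\hat w$ and $me$, followed by (2) and Lemma 3.1 for $\hat\mu$. This gives
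$$\mathbb E_\mu[\hat w\,me]\ge\tfrac12\operatorname{Var}\ell-\frac{7\|\ell\|_{L^2}^2}{\mathcal I}-\varepsilon K^2\|\hat w\|_{L^2}\|m\|_{L^2}\|e\|_{L^2}.$$
By (3) and Young's inequality,
$$\mathbb E_{t-1}[\Delta^\top g_t]\ge\frac{r^2}2\|\Delta\|^2-\frac{63L^2}{\mathcal I}-3\varepsilon K^2L^2\|\hat w\|_{L^2}\|\Delta\|\ge\frac{r^2}4\|\Delta\|^2-\frac{C(1+\varepsilon^2n)}{\mathcal I}.$$
By (4), $\mathbb E_{t-1}\|g_t\|^2\le C\tau/\mathcal I$. Conditionally on the history up to the middle of the block, Lemma A.2 thus applies with $\kappa_s=C(1+\varepsilon^2n+\tau/s)/\mathcal I$.

**Step 4: Summation.** The squared error never exceeds $4$, and $\mathbb P(\varepsilon>1/2)\le4K^4M^2/\tau$. Also, $1/\tau\le(1+K^4)/\mathcal I$ by Lemma A.1. The output of the block therefore has mean squared error at most $CM^2/\mathcal I(\tau/d_x)$. It is used only at steps $t\le8\tau$, where $\mathcal I(t/d_x)\le8\,\mathcal I(\tau/d_x)$. The first block costs at most $2L^2$. Summing over $t$ proves the claim. ∎

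## Appendix C Lower bounds: Proof of Theorem 3.3

**Step 1: A Gaussian environment.** Fix a feasible $q=\|Bz+v\|^2$, and let $\bar q=\mathbb E_\mu q=1+\|v\|^2$. Consider parameters with $\|\beta\|^2\le1/\bar q$. At each step, Nature draws independent standard Gaussians $G\in\mathbb R^{(d_z+1)\times d_x}$, $\xi\in\mathbb R^{d_x}$ and $\zeta\in\mathbb R$, and sets
$$\Theta=B^\top G,\qquad \epsilon=\xi,\qquad \eta=2\beta^\top(G^\top v-\xi)+\sqrt{3-2\|\beta\|^2}\,\zeta .$$
For a unit vector $a$, we have $\mathbb E\|\Theta a\|^2=\|B\|_F^2=1$. The centred Gaussian vector $(\Theta a,\epsilon^\top a)$ has mean squared norm $2$, so its norm has fourth moment at most $12$. The variance of $\eta$ is at most $7$, so $\mathbb E\eta^4\le147\le L^4$. Assumption 2.1 holds.

**Step 2: The law of an observation.** We have
$$x=G^\top Bz+\xi,\qquad y=\beta^\top x'+\sqrt{3-2\|\beta\|^2}\,\zeta,\qquad x'\triangleq G^\top(Bz+2v)-\xi .$$
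Given $z$, the vectors $x$ and $x'$ are centred and jointly Gaussian. Their covariances are $hI$ and $h'I$, and their cross-covariance is $fI$, where
$$h=1+\|Bz\|^2,\qquad h'=1+\|Bz+2v\|^2,\qquad f=q(z)-\bar q .$$
Consequently,
$$y\mid x,z\ \sim\ \mathcal N\Big(\frac fh\,\beta^\top x,\ V\Big),\qquad V=3-2\|\beta\|^2+\|\beta\|^2\Big(h'-\frac{f^2}h\Big)\ge1.\tag{6}$$

The law of $(z,x)$ does not depend on $\beta$, and $\mathbb E\,xx^\top=2I$. Under any prior, the best prediction of $\beta^\top x_t$ is therefore $\hat\beta_{t-1}^\top x_t$, where $\hat\beta_{t-1}$ is the posterior mean after $t-1$ steps. Hence
$$\mathcal R_T(\mu)\ge2\sum_{t=0}^{T-1}\mathbb E\|\hat\beta_t-\beta\|^2.\tag{7}$$

**Step 3: A hypercube prior.** Take $n=T/d_x$, $q=q_n$ and $\delta^2=1/(4d_x\mathcal I(n))$. Let $\beta$ be uniform on $\{\pm\delta\}^{d_x}$. Then $\|\beta\|^2=1/(4\mathcal I(n))\le1/\bar q$, and $V$ is the same function of $z$ at every vertex.

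Consider two vertices differing only in coordinate $j$. By (6), the Kullback–Leibler divergence between their laws for $t\le T$ observations is at most
$$2T\delta^2\,\mathbb E\Big[\frac{f^2x_j^2}{h^2}\Big]=2T\delta^2\,\mathbb E_\mu\Big[\frac{f^2}h\Big]\le\frac{n\operatorname{Var}q_n}{2\mathcal I(n)}\le\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. By convexity, the same bound holds for the two laws of the data given $\beta_j=\pm\delta$.

Since $(b-\delta)^2+(b+\delta)^2\ge2\delta^2$ for all $b$, each coordinate has Bayes risk at least $\delta^2/2$. Thus $\mathbb E\|\hat\beta_t-\beta\|^2\ge1/(8\mathcal I(n))$ for all $t\le T$. This proves the estimation bound, and (7) gives the first regret bound.

**Step 4: A smooth prior.** Now take $v=0$ and a matrix $B$ attaining $\rho^2$. Then $h=h'=1+q$ and $f=q-1$. With $s=f/h\in[-1,1]$, the variance in (6) is $V=3+2s\|\beta\|^2$. For $\|\beta\|\le1$, the Fisher information of one observation satisfies
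$$\operatorname{Tr}J(\beta)=\mathbb E\Big[\frac{s^2\|x\|^2}V+\frac{\|4s\beta\|^2}{2V^2}\Big]\le d_x\,\mathbb E_\mu\Big[\frac{f^2}h\Big]+8\,\mathbb E_\mu s^2\le9d_x\rho^2 .$$
Give the coordinates of $\beta$ independent densities $\sqrt{d_x}\cos^2(\pi\sqrt{d_x}\,b/2)$ on $|b|\le d_x^{-1/2}$. Then $\|\beta\|\le1$ and $\int\|\nabla p_0\|^2/p_0=\pi^2d_x^2$. Theorem A.3 gives
$$\mathbb E\|\hat\beta_t-\beta\|^2\ge\frac{d_x^2}{9td_x\rho^2+\pi^2d_x^2}\ge\frac1{10(1+t/N)} .$$
Substituting into (7) and comparing the sum with an integral gives the second regret bound. ∎

## Appendix D Growth of the information function

### D.1 The three regimes: Proof of Theorem 4.1

**Step 1: A rational exponent.** The objective in (1) is a polynomial in $(n,B,v)$, and the set $\{\|B\|_F^2=1\}$ is semialgebraic. By Theorem A.4 and Lemma A.1, there is a rational $\nu\in[0,1]$ such that
$$\mathcal I(n)\asymp(1+n)^\nu\qquad\text{for all }n\ge0.\tag{8}$$

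**Step 2: $\nu=0$ exactly when $S$ lies on an ellipsoid.** If $S$ lies on an ellipsoid, some feasible $q$ has zero variance, so $\mathcal I$ is bounded. Conversely, suppose $\mathcal I$ is bounded. Then the minimisers $(B_n,v_n)$ are bounded and $\operatorname{Var}q_n\to0$. A subsequential limit has $\|B\|_F=1$ and $\operatorname{Var}\|Bz+v\|^2=0$. By continuity, $\|Bz+v\|^2$ is constant on $S$.

**Step 3: $\nu=1$ when $S$ lies on no convex quadric.** For $A\succeq0$ with $\operatorname{Tr}A=1$, consider the $L^2(\mu)$ distance from $z^\top Az$ to the affine functions. It is continuous in $A$ and, by hypothesis, positive. By compactness, it has a minimum $\rho_0>0$. Every feasible $q$ then has variance at least $\rho_0^2$, so $\mathcal I(n)\ge1+\rho_0^2n$.

**Step 4: $\nu\le1/3$ when $S$ lies on a convex quadric.** Suppose $z^\top Az+2b^\top z=c$ on $S$, with $A\succeq0$ and $\operatorname{Tr}A=1$. For $\lambda\ge1$, let
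$$q(z)=z^\top Az+\big(\lambda+b^\top z/\lambda\big)^2 .$$
Then $q\in\mathcal Q$ and $\operatorname{curv}q\ge1$. On $S$, we have $q=c+\lambda^2+(b^\top z)^2/\lambda^2$. Hence $\mathcal I(n)=O(\lambda^2+n\lambda^{-4})$. The choice $\lambda=n^{1/6}$ gives $\nu\le1/3$.

**Step 5: From $\nu$ to the regret.** For $0\le t<T$,
$$1+\frac t{d_x}\ge\frac12\Big(1+\frac{t+1}{d_x}\Big)\ge\frac{t+1}{2T}\Big(1+\frac T{d_x}\Big).$$
If $\nu<1$, this gives
$$\sum_{t=0}^{T-1}(1+t/d_x)^{-\nu}\le\frac{2T}{1-\nu}(1+T/d_x)^{-\nu}.$$
By (8), Theorem 3.2 then matches the first regret bound of Theorem 3.3.

If $\nu=1$, the sum is at most $2d_x\log(1+T/d_x)$. Lemma A.1 forces $\rho>0$, so the second regret bound of Theorem 3.3 matches. ∎

### D.2 Polynomial first stages: Proof of Theorem 4.2

The affine functions of $z$ are the linear combinations of $1,u^k,\dots,u^D$. Let $\nu$ be the exponent in (8), put $\nu_0=k/(2D-k)$, and set $\lambda=n^{1/(4D-2k)}$ for $n\ge1$. Then
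$$\lambda^{2k}=\lambda^{4D}/n=n^{\nu_0}.$$
Constants below depend only on $k$, $D$ and the law of $u$.

**Step 1: $\nu\ge\nu_0$.** Write the minimiser $q_n$ as a polynomial in $u$:
$$P(u)=\sum_ip_i(u)^2,\qquad p_i(u)=a_{i0}+\sum_{j=k}^Da_{ij}u^j,\qquad \sum_i\operatorname{Var}p_i=1 .$$
Writing $\mathcal I=\mathcal I(n)$, we have $\mathbb EP\le\mathcal I$ and $\|P-\mathbb EP\|_{L^2}\le\sqrt{\mathcal I/n}$.

Since $u$ has at least $2D+1$ support points, $\|\cdot\|_{L^2}$ is a norm on polynomials of degree at most $2D$. All coefficients of $P-\mathbb EP$ are therefore $O(\sqrt{\mathcal I/n})$, and
$$\int_0^1P(\lambda s)\,ds\le\mathcal I+C\lambda^{2D}\sqrt{\mathcal I/n}=\mathcal I+C\sqrt{\mathcal I\,n^{\nu_0}} .$$
On the other hand, equivalence of norms on polynomials of degree at most $D$ gives
$$\int_0^1P(\lambda s)\,ds\ge c\sum_i\sum_{j\ge k}a_{ij}^2\lambda^{2j}\ge c'\lambda^{2k}\sum_i\operatorname{Var}p_i=c'n^{\nu_0}.$$
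Together these imply $\mathcal I\ge c''n^{\nu_0}$.

If $D<2k$, then $\nu_0>1/3$. Step 4 of Appendix D.1 shows that $S$ lies on no convex quadric, which proves the first claim.

**Step 2: A sum-of-squares identity.** Let $D\ge2k$. Run a random walk $(W_s)$ on $\{0\}\cup\{k,\dots,D\}$, started at $k$ and absorbed at $0$ and $D$. From $j$ it moves to $j_-$ or $j_+$ with equal probability. Here $(k_-,k_+)=(0,2k)$, and $j_\pm=j\pm1$ for $k<j<D$.

The walk is a bounded martingale whose steps have size at least one until absorption. It is therefore absorbed in finite expected time, and it ends at $D$ with probability $k/D$. Let $\gamma_j$ be the expected number of visits to $j$.

Fix a real $u$. Since $j_-+j_+=2j$, a step from $j$ increases $u^{2W_s}$ in expectation by $\frac12(u^{j_-}-u^{j_+})^2$. Summing until absorption gives the polynomial identity
$$u^{2k}+\frac12\sum_{j=k}^{D-1}\gamma_j\,(u^{j_-}-u^{j_+})^2=1-\frac kD+\frac kD\,u^{2D}.\tag{9}$$

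**Step 3: $\nu\le\nu_0$.** In (9), replace $u$ by $u/\lambda$ and multiply by $\lambda^{2k}/\operatorname{Var}(u^k)$. The left side becomes a sum of squares of affine functions of $z$, whose first term alone has curvature one. The right side has mean $O(\lambda^{2k})$ and variance $O(\lambda^{4k-4D})$. By Lemma A.1,
$$\mathcal I(n)=O(\lambda^{2k}+n\lambda^{4k-4D})=O(n^{\nu_0}).$$
Thus $\nu=\nu_0\in(0,1/3]$, and Steps 2 and 3 of Appendix D.1 place $S$ in the second regime.

Finally, a rational $a/b\in(0,1/3]$ is obtained with $k=2a$ and $D=a+b\ge2k$. ∎

### D.3 Dependence on dimension: Proof of Theorem 4.3

**Step 1: The rate.** When the third moments vanish,
$$\operatorname{Var}\|Bz+v\|^2=\operatorname{Var}\|Bz\|^2+4\|B^\top v\|^2.$$
So $v=0$ is optimal in (1), and $\mathcal I(n)=1+\rho^2n$. Comparison with an integral gives
$$\sum_{t=0}^{T-1}\frac1{1+t/N}\le\Big(1+\frac1N\Big)N\log\Big(1+\frac TN\Big).$$
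Since $1/N\le K^4$, Theorems 3.2 and 3.3 match.

**Step 2: The four distributions.** Write $A=B^\top B$, so $\operatorname{Tr}A=1$.

*Cube.* The norm of $z$ is constant, so $\rho=0$.

*Gaussian.* We have $\operatorname{Var}(z^\top Az)=2\operatorname{Tr}A^2\ge2/d_z$, with equality at $A=I/d_z$.

*Ball.* The map $A\mapsto\operatorname{Var}(z^\top Az)$ is convex and rotation invariant, so it is minimised at $I/d_z$. The radius $R$ of a uniform point in the unit ball satisfies $\mathbb ER^j=d_z/(d_z+j)$. Thus
$$\rho^2=\frac{\mathbb ER^4}{(\mathbb ER^2)^2}-1=\frac4{d_z(d_z+4)}.$$

*Cube with a centre point.* Given $z=0$ or $z\ne0$, the conditional mean of $z^\top Az$ is $0$ or $2$, respectively. Its variance is therefore at least $1$, with equality at $A=I/d_z$.

Theorem A.5 bounds $K$ in the first three cases. In the fourth, let $\mathbb E'$ denote expectation given $z\ne0$. Every quadratic $p$ satisfies
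$$\|p\|_{L^4}^4\le\tfrac12p(0)^4+\tfrac{81}2(\mathbb E'p^2)^2\le\tfrac{81}2\big(p(0)^2+\mathbb E'p^2\big)^2=162\,\|p\|_{L^2}^4 .$$
Hence $K\le4$. ∎
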